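\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Short}{{\normalfont\textsc{Short}}}
\newcommand{\Nom}{{\normalfont\textsc{NomShort}}}
\newcommand{\ideal}{\mathit{top}}
\newcommand{\idealProf}{\boldsymbol{top}}
\newcommand{\prof}{\boldsymbol{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tuple}[1]{\langle #1 \rangle}

\title{A Case-Free Proof that Non-Wasteful Shortlisting with Exhaustive Allocation Is Manipulable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a two-paragraph proof of the impossibility theorem of Rey, Endriss and de Haan (2020) for two-stage participatory budgeting. If there are at least two agents, each ranking her ideal set of projects first, then every non-wasteful shortlisting rule followed by an exhaustive allocation rule can be manipulated in the first stage. One manipulation with three projects works for all such rules and all ballots, so no cases arise. A later version of the theorem weakens ``exhaustive'' to ``determined''. We show that this version is false when the manipulator plays a best response in the second stage, as its definitions prescribe. We prove it when she votes truthfully instead, and, with best responses, when the allocation rule is also unanimous.
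\end{abstract}

\section{Introduction}

Participatory budgeting (PB) lets residents decide how public money is spent. Rey, Endriss and de Haan \citep{REH20,REHext} model it as a process with two stages:
\begin{itemize}
\item agents propose projects they are aware of, and a shortlist is drawn from the proposals;
\item agents vote on the shortlist, and an affordable part of it is funded.
\end{itemize}
Their main theorem says that truthful proposals cannot be guaranteed if the shortlisting rule is non-wasteful. It exists in two versions. The \emph{original version} \citep[Theorem~6]{REH20} concerns exhaustive allocation rules, which leave no room for a further project, and two specific preference models. The \emph{extended version} \citep[Theorem~6]{REHext} concerns determined allocation rules, which need only fund something, and all top-first preferences. Both come with the same proof. It distinguishes three possible shortlists, examines the vote on the third, and chooses the manipulator according to what the rules do.

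\medskip

Our first contribution is a proof without these steps. An agent's favourite among the projects she knows uses up the whole budget. She proposes a cheaper project instead, which fits alongside an even better one proposed by someone else. The axioms then force her ideal outcome, which was unavailable before because part of it had not been proposed. We never need to know what the rules do with the truthful proposals, or how anyone votes. This proves the original version in full, and for all top-first preferences (Theorem~\ref{thm:main}).

Our second contribution concerns the extended version. We do not prove it verbatim, because under its own definitions it is false (Proposition~\ref{prop:limits}). The definitions let the manipulator play a best response in the second stage. When both of its projects are shortlisted, however, the earlier proof measures her gain against the result of a truthful vote. If truthful voting is what is intended, then the extended version holds with its hypotheses unchanged, and again no cases are needed (Theorem~\ref{thm:determined}). If best responses are kept, it holds for determined rules that are also unanimous (Proposition~\ref{prop:unanimous}).

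The same gap affects the earlier proof of the original version. Proposition~\ref{prop:limits} shows that, with best responses, instances with two projects or with equal costs cannot establish it. Our three projects with two different costs are therefore as few as possible.

\paragraph{Related work.}
The model and the theorem are due to Rey, Endriss and de Haan, and theirs is the only earlier proof we know. The withdrawal argument in Theorem~\ref{thm:determined} and Proposition~\ref{prop:unanimous} is also theirs; in Theorem~\ref{thm:determined} we only merge its cases and state the assumption it needs. Theorem~\ref{thm:main} rests on a different fact, familiar from matching under constraints: greedy choice is not substitutable, so a rejected item may be accepted once another item becomes available. The same three-item feasibility pattern is used by Jalota, Ostrovsky and Pavone \citep{JOP22}, and Ehlers and Yenmez \citep{EY26} connect non-substitutable greedy choice to manipulability in school choice. Faliszewski et al.\ \citep{FJKLP25} study project submission in PB under specific voting rules, and their opening example has a proposer withhold an expensive project in favour of cheaper ones. Our counterexample borrows the modulo game of implementation theory (see, e.g., Saijo \citep{Saijo88}). None of our proofs relies on a cited result.

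\paragraph{Paper outline.}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:fssp} defines manipulation, proves the impossibility results and then gives the counterexample.

\section{The Model}
\label{sec:model}

This section collects the definitions we need from \citep{REHext}.

\subsection{Basic Notation and Terminology}

There are $n \geq 2$ agents. An \emph{instance} consists of a finite set $\mathbb{P}$ of projects, a budget $b > 0$, and a cost $c(p) \in (0,b]$ for each project $p$. A set $P \subseteq \mathbb{P}$ is \emph{feasible} if $c(P) = \sum_{p \in P} c(p) \leq b$. Rules may depend on the instance, which we omit from the notation.

\subsection{The Shortlisting Stage}

Agent $i$ knows the projects in her \emph{awareness set} $C_i \subseteq \mathbb{P}$ and proposes some $P_i \subseteq C_i$. A \emph{shortlisting rule} $\Short$ turns $(P_1,\dots,P_n)$ into a shortlist $\cP \subseteq \bigcup_i P_i$. It is \emph{non-wasteful} if always $c(\cP) \geq b$ or $\cP = \bigcup_i P_i$. An example is the \emph{nomination rule} $\Nom$, which shortlists every proposal.

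\subsection{The Allocation Stage}

Each agent casts a ballot $A_i \subseteq \cP$. An \emph{allocation rule} $F$ turns the profile $\prof = (A_1,\dots,A_n)$ into a feasible set $F(\cP,\prof) \subseteq \cP$. It is
\begin{itemize}
\item \emph{exhaustive} if its outcome is always an inclusion-maximal feasible subset of $\cP$;
\item \emph{determined} if its outcome is non-empty whenever $\cP$ is;\footnote{The exception for the empty shortlist is implicit in \citep{REHext}. Without it no rule would be determined.}
\item \emph{unanimous} if $F(\cP,(A,\dots,A)) \supseteq A$ for every feasible $A \subseteq \cP$.
\end{itemize}
Since single projects are feasible, exhaustive rules are determined.

\subsection{Agent Preferences}

Agent $i$ has a strict ranking $\rhd_i$ of all projects, known to her or not. Her \emph{ideal set} $\ideal_i(P)$ in $P \subseteq \mathbb{P}$ is found greedily: go through $P$ from best to worst, accepting each project that still fits the budget. It is a maximal feasible subset of $P$. Her truthful proposal is $\ideal_i(C_i)$ and her truthful ballot is $\ideal_i(\cP)$. We write $\idealProf(\cP)$ for the profile of truthful ballots.

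A \emph{completion principle} assigns to each ideal set $T$ a weak order $\succsim_T$ on sets of projects. It is \emph{top-first} if, whenever $T = \ideal_i(P)$, we have $T \succ_T \pi$ for every other feasible $\pi \subseteq P$.\footnote{In \citep{REHext}, $T$ must beat all other sets, feasible or not. Asking for less strengthens our impossibility results. The principle in our counterexample meets the stronger requirement too.} Every such $\pi$ omits a project of $T$. Hence the two preference models of \citep{REH20}, which compare sets by $|\pi \cap T|$ and by $c(\pi \cap T)$, are top-first.

\section{First-Stage Strategy-Proofness}
\label{sec:fssp}

A manipulator $i$ may also act strategically in the vote. Let $F^\star(\cP,\prof)$ be the outcome when she replaces her ballot in $\prof$ by a \emph{best response}, that is, a ballot whose outcome is best under $\succsim_{\ideal_i(\cP)}$ among those she can bring about. How ties are broken will not matter. Under a top-first principle, $F^\star(\cP,\prof) = \ideal_i(\cP)$ whenever she can bring about that set.

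\begin{definition}[Successful Manipulation]
\label{def:manip}
Fix the proposals of all agents other than $i$. Let $\cP$ be the shortlist when $i$ proposes $\ideal_i(C_i)$, let $\cP'$ be the shortlist when she proposes $P_i' \subseteq C_i$, and let $T = \ideal_i(\cP \cup \cP')$. For profiles $\prof$ on $\cP$ and $\prof'$ on $\cP'$, consider the comparison
\[F^\star(\cP',\prof') \succsim_T F^\star(\cP,\prof).\]
The proposal $P_i'$ is a successful
\begin{itemize}
\item \emph{pessimistic} manipulation if this holds for all pairs $(\prof,\prof')$, and strictly for some pair;
\item \emph{anticipatory} manipulation if it holds strictly for the pair $(\idealProf(\cP),\idealProf(\cP'))$;
\item \emph{optimistic} manipulation if it holds strictly for some pair.
\end{itemize}
\end{definition}

\begin{definition}[Restricted First-Stage Strategy-Proofness]
Given a completion principle, $\tuple{\Short,F}$ is \emph{R-FSSP-P} if no choice of instance, rankings, awareness sets and proposals gives any agent a successful pessimistic manipulation. \emph{R-FSSP-A} and \emph{R-FSSP-O} are defined likewise for anticipatory and optimistic manipulation.
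\end{definition}

\subsection{Exhaustive Allocation Rules}

We begin with the main proof, which treats the three kinds of manipulation at once.

\begin{theorem}
\label{thm:main}
Let $\Short$ be non-wasteful, $F$ exhaustive, and the completion principle top-first. For every $n \geq 2$, the pair $\tuple{\Short,F}$ violates R-FSSP-P, R-FSSP-A and R-FSSP-O.
\end{theorem}

\begin{proof}
Let $b = 2$, and let projects $p_1,p_2,p_3$ cost $1,2,1$. Agent~1 has $p_1 \rhd_1 p_2 \rhd_1 p_3$ and $C_1 = \{p_2,p_3\}$, so her truthful proposal is $\{p_2\}$. Agent~2 knows and proposes only $p_1$. Any further agents know no projects.

If agent~1 is truthful, then $p_3$ is not proposed, so it is not funded. If she proposes $\{p_3\}$, then the proposals $p_1$ and $p_3$ together cost exactly $b$. Both are shortlisted by non-wastefulness, and both are funded by exhaustiveness. The outcome $\{p_1,p_3\}$ is $\ideal_1(\cP \cup \cP')$, since $p_2$, if present, does not fit after $p_1$. As the principle is top-first, she gains strictly for every pair of profiles.
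\end{proof}

\noindent The gain is strict whichever ballots are cast, including the manipulator's own. The theorem thus holds under any assumption about behaviour in the second stage. It can also replace the extended version in the proof of \citep[Corollary~7]{REHext}, which concerns exhaustive rules only.

\subsection{Determined Allocation Rules}

A determined rule may fund just one of $p_1$ and $p_3$. Here we use the idea of Rey, Endriss and de Haan, in the following form: the proposer of the winning project withdraws it.

\begin{theorem}
\label{thm:determined}
Let $\Short$ be non-wasteful, $F$ determined, the completion principle top-first, and $n \geq 2$. Then $\tuple{\Short,F}$ violates R-FSSP-P, R-FSSP-A and R-FSSP-O under either of the following assumptions:
\begin{enumerate}
\item[(a)] $F^\star$ is defined with the manipulator's truthful ballot in place of her best response;
\item[(b)] best responses are kept, but on a shortlist of two projects that do not fit together, no agent can gain by deviating from the profile of truthful ballots.
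\end{enumerate}
\end{theorem}

\begin{proof}
Take the scenario of Theorem~\ref{thm:main} and let agent~2 rank $p_2$ first. Agents~1 and~2 now each rank the other's truthful proposal first. The shortlist $\cP$ is a non-empty subset of the infeasible set $\{p_1,p_2\}$, so truthful voting funds exactly one of these two projects. Call it $p$, call the other $q$, and let $i$ be the proposer of $p$. Under either assumption, $F^\star(\cP,\idealProf(\cP)) = \{p\}$ for agent~$i$.

If $i$ proposes nothing, then $q$ is the only proposal, so it is shortlisted and funded whatever the ballots. The outcome $\{q\} = \ideal_i(\cP \cup \cP')$ is at least as good for her as every outcome on $\cP$, and strictly better than $\{p\}$.
\end{proof}

Combining the two manipulations, we can replace both assumptions by unanimity.

\begin{proposition}
\label{prop:unanimous}
Let $\Short$ be non-wasteful, $F$ determined and unanimous, the completion principle top-first, and $n \geq 2$. With best responses, $\tuple{\Short,F}$ violates R-FSSP-P, R-FSSP-A and R-FSSP-O.
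\end{proposition}

\begin{proof}
Take the scenario of Theorem~\ref{thm:main} and let $T = \{p_1,p_3\}$. Exchanging the roles of these two equally costly projects if necessary, we may assume $\{p_3\} \succsim_T \{p_1\}$. When agent~1 proposes $\{p_3\}$, we have $\cP' = T = \ideal_1(\cP \cup \cP')$ as before. All truthful ballots on $\cP'$ equal $T$, so unanimity gives $F^\star(\cP',\idealProf(\cP')) = T$. This beats every outcome on $\cP$, so the manipulation succeeds in the anticipatory and optimistic senses.

If $F^\star(\cP,\prof) = \{p_1\}$ for all $\prof$, it also succeeds pessimistically, because every outcome on $\cP'$ is $\{p_1\}$, $\{p_3\}$ or $T$. Otherwise $F^\star(\cP,\prof) = \{p_2\}$ for some $\prof$. Then proposing nothing succeeds pessimistically, because it guarantees $\{p_1\} = \ideal_1(\{p_1,p_2\})$.
\end{proof}

\subsection{Limits of the Impossibility}

The results above do not depend on this subsection. We show here that the extended version needs an amendment, and that the instance in Theorem~\ref{thm:main} cannot be made smaller.

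\begin{proposition}
\label{prop:limits}
With best responses, the following hold for every number of agents.
\begin{enumerate}
\item[(i)] For some determined rule $F$ and some top-first completion principle, $\tuple{\Nom,F}$ is R-FSSP-P, R-FSSP-A and R-FSSP-O.
\item[(ii)] For some exhaustive rule $F$ and every top-first completion principle, $\tuple{\Nom,F}$ admits no successful manipulation of any kind on instances with at most two projects, or on instances in which all costs are equal.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that each shortlist comes with a non-empty list $\pi_0,\dots,\pi_{k-1}$ of distinct feasible subsets. Give the ballot $\pi_j$ the value $j$, and every unlisted ballot the value $0$. Let $F$ return $\pi_r$, where $r$ is the sum of the values of the ballots cast, modulo $k$. Given any ballots of the others, each agent can bring about every listed set.

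Consider an attempted manipulation by $i$, with $\cP$, $\cP'$ and $T$ as in Definition~\ref{def:manip}, and let $U = \cP \cup \cP'$. Under the nomination rule, $\ideal_i(C_i) \subseteq \cP$ and $U \setminus C_i \subseteq \cP$. We claim that
\begin{equation}
\label{eq:segment}
\text{if $T$ is an initial segment of $U$ under $\rhd_i$, then $\ideal_i(\cP) = T$.}
\end{equation}
Indeed, let $p \in T \cap C_i$. The projects accepted before $p$ in the greedy run on $C_i$ lie in $U$ and are ranked above $p$, so they lie in $T$. Since $T$ is feasible, $p$ is accepted too, and so $p \in \cP$. As also $T \setminus C_i \subseteq \cP$, we get $T \subseteq \cP \subseteq U$. Deleting rejected projects does not change the result of a greedy run, which proves~\eqref{eq:segment}.

If $T = \ideal_i(\cP)$ and this set is listed for $\cP$, then $F^\star(\cP,\prof) = T$ for all $\prof$. No outcome on $\cP'$ is strictly better, so the attempt fails.

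For (i), list the singletons of each shortlist (and only $\emptyset$ for the empty shortlist). Then $F$ is determined. Use the principle that ranks the ideal set strictly first and ties all other sets. A strict gain requires $F^\star(\cP',\prof') = T$ for some $\prof'$, and hence $|T| \leq 1$. A greedy run always accepts its first project, so $T$ is then an initial segment of $U$. By~\eqref{eq:segment}, $T = \ideal_i(\cP)$. This set is a singleton unless $\cP$ is empty, so it is listed and the attempt fails.

For (ii), list all maximal feasible subsets of each shortlist. Then $F$ is exhaustive and $\ideal_i(\cP)$ is always listed. With at most two projects, or with equal costs, a greedy run never accepts a project after rejecting one. So~\eqref{eq:segment} applies and the attempt fails.
\end{proof}

\noindent Since $\Nom$ is non-wasteful, part~(i) contradicts \citep[Theorem~6]{REHext} as stated. Part~(ii) covers the instance with two unit-cost projects used in the earlier proof.

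\section{Conclusion}

For exhaustive allocation rules, the impossibility of restricted first-stage strategy-proofness follows from a single manipulation that does not depend on the rules or on the vote. For rules that are only determined, the manipulator's behaviour in the second stage matters. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Allocation rule & Manipulator's ballot & Impossibility & Result \\
\midrule
Exhaustive & Arbitrary & Holds & Theorem~\ref{thm:main} \\
Determined & Truthful & Holds & Theorem~\ref{thm:determined} \\
Determined, unanimous & Best response & Holds & Proposition~\ref{prop:unanimous} \\
Determined & Best response & Can fail & Proposition~\ref{prop:limits} \\
\bottomrule
\end{tabular}
\caption{Status of the impossibility for non-wasteful shortlisting rules, top-first completion principles and $n \geq 2$. Each row covers all three kinds of manipulation.}
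\label{tab:summary}
\end{table}

Our counterexample uses an artificial rule and all-or-nothing preferences, and is not a proposal for practice. We have not settled whether the last row of the table changes when attention is restricted to the cardinality- and cost-based preference models.

\begin{thebibliography}{9}

\bibitem{EY26}
L.~Ehlers and M.~B. Yenmez.
Priority blockers: Welfare and incentives in matching under general constraints.
arXiv:2609.25481, 2026.

\bibitem{FJKLP25}
P.~Faliszewski, {\L}.~Janeczko, A.~Kaczmarczyk, G.~Lisowski and G.~Pierczy\'nski.
Project submission games in participatory budgeting.
arXiv:2508.09741, 2025.

\bibitem{JOP22}
D.~Jalota, M.~Ostrovsky and M.~Pavone.
Matching with transfers under distributional constraints.
arXiv:2202.05232, 2022.

\bibitem{REH20}
S.~Rey, U.~Endriss and R.~de Haan.
Shortlisting rules and incentives in an end-to-end model for participatory budgeting.
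arXiv:2010.10309, version of October 2020.

\bibitem{REHext}
S.~Rey, U.~Endriss and R.~de Haan.
Shortlisting rules and incentives in an end-to-end model for participatory budgeting.
Later version of arXiv:2010.10309, extending the paper in \emph{Proceedings of IJCAI-21}, pages 370--376, 2021.

\bibitem{Saijo88}
T.~Saijo.
Strategy space reduction in Maskin's theorem: Sufficient conditions for Nash implementation.
\emph{Econometrica}, 56(3):693--700, 1988.

\end{thebibliography}

\end{document}
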